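\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\mathbf}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bn}{\boldsymbol\nu}
\newcommand{\bell}{\boldsymbol\ell}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

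\title{\bfseries\Large Geometric Dyson Brownian motion from two-by-two matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider the finite-time Lyapunov exponents of a real matrix-valued geometric Brownian motion with isotropic noise, started at the identity. We give a short proof that they form a geometric Dyson Brownian motion. The hyperbolic repulsion is read off from the determinant and the norm of one two-by-two matrix, with no eigenvalue perturbation formula. Whenever the repulsion is non-zero, the proof also shows that the exponents separate at once and never meet again. Ipsen stated the theorem with independent driving Brownian motions. In dimension two or more, this is correct only when a particular one of the three noise parameters vanishes. We prove the theorem for all admissible parameters with the corrected covariance, which agrees with the turbulence literature.
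\end{abstract}

\section{Introduction}

The stability of a complex system is decided by the fate of small perturbations. To first order, a perturbation $\mb r(t)\in\R^n$ obeys a linear equation
\begin{equation}\label{linear}
\frac{d\mb r(t)}{dt}=-\mu\,\mb r(t)+\mb J(t)\,\mb r(t),
\end{equation}
where $\mu$ is a relaxation rate and $\mb J$ describes the interactions. May~\cite{May} took $\mb J$ to be a constant random matrix and found a sharp loss of stability for large $n$, the May--Wigner transition. At the other extreme, $\mb J(t)$ may be taken to be an isotropic white noise. Stability is then governed by the logarithms of the singular values of the evolution matrix, which are called the finite-time Lyapunov exponents. The main theorem of Ipsen's paper~\cite[Theorem~A.1]{Ipsen} describes these exponents as Brownian particles which repel through a hyperbolic cotangent.

Equations of this kind have a long history, beginning with the additive model of Dyson~\cite{Dyson}. For noise with independent entries, Norris, Rogers and Williams~\cite{NRW} analysed the singular values and singular vectors by stochastic calculus, giving an elementary account of results of Dynkin. In turbulent transport, the generator of the evolution matrix is written in terms of Casimir operators, and its radial part gives the motion of the exponents; see~\cite{BGK,BF} and the summary in~\cite[Section~III]{CDG}. The derivations in~\cite{IS,Ipsen} follow Dyson. They apply second-order perturbation theory to the squared singular values, recombine the resulting sums, and pass to logarithms, taking the absence of collisions for granted. Recently, Li, de~Dios~Pont, Nica and Roy~\cite[Theorem~1.1]{LDNR} gave a concise proof, for positive times, in a case equivalent to that of~\cite{NRW}. It rests on Hadamard's variation formulae and a separate lemma on the simplicity of the spectrum.

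The purpose of this paper is to give a simpler proof which is also complete. We let the noise act through its exponential, one direction at a time. A diagonal direction translates the exponents, an antisymmetric direction does nothing, and a symmetric off-diagonal direction changes a single gap $r$ into $r(\epsilon)$, where
\begin{equation}\label{pythagoras}
\cosh r(\epsilon)=\cosh 2\epsilon\,\cosh r.
\end{equation}
This is Pythagoras' theorem in the hyperbolic plane, and its term of order $\epsilon^2$ is the repulsion. Collisions are excluded by McKean's argument~\cite{McKean}. The initial condition, in which all exponents coincide, needs only Fatou's lemma.

One clause of the theorem must be corrected. In~\cite{Ipsen}, the driving Brownian motions are said to be independent. For $n\geq2$, this is true if and only if the parameter $b$ in~\eqref{covar} below is zero. We prove the statement of~\cite{Ipsen} as printed for $b=0$, and with the correct covariance for all other admissible $b$. The corrected equation is not new: for $b=c$ it appears in~\cite[Eq.~(III.10)]{CDG}, where it is attributed to Balkovsky and Fouxon~\cite{BF}. Our contribution is the proof.
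The paper has the following parts:\\
--- Section~\ref{sec:model}: we fix the model.\\
--- Section~\ref{sec:exponents}: we present the equations for the exponents and show that the noises must be correlated.\\
--- Section~\ref{sec:stability}: we deduce the long-time behaviour and the stability threshold.\\
--- Section~\ref{sec:conclusion}: we compare the proof with earlier ones.\\
--- Appendix~\ref{appendix}: we state and prove the theorem; this part depends only on Section~\ref{sec:model}.

\begin{notation}
Vectors in $\R^n$ and $n$-by-$n$ matrices are set in boldface. We write $\mb e_1,\ldots,\mb e_n$ for the standard basis, $\mb 1=\sum_i\mb e_i$, and $\norm{\cdot}$ for the Euclidean norm. We also use the vector
\begin{equation}\label{nu}
\bn=\sum_{i<j}(\mb e_i-\mb e_j),\qquad\text{that is,}\qquad \nu_i=n+1-2i.
\end{equation}
\end{notation}

\section{A model with isotropic multiplicative noise}
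\label{sec:model}

Let $\mb B(t)$ be a centred Brownian motion in the real $n$-by-$n$ matrices with
\begin{equation}\label{covar}
\E[B_{ik}(t)B_{jl}(s)]=(a\,\delta_{ij}\delta_{kl}+b\,\delta_{ik}\delta_{jl}+c\,\delta_{il}\delta_{jk})\min\{t,s\}.
\end{equation}
The admissible parameters are those with $a\pm c\geq0$ and $a+nb+c\geq0$. The covariance is built from Kronecker deltas, so $\mb Q^T\mb B\mb Q$ has the same law as $\mb B$ for every orthogonal $\mb Q$. We abbreviate
\[
\kappa=a+c.
\]
For $\mu\in\R$, the evolution matrix is the solution of the Stratonovich equation
\begin{equation}\label{SDE-U}
d\mb U(t)=\big(d\mb B(t)-\mu\,dt\,\mb I\big)\circ\mb U(t),\qquad \mb U(0)=\mb I.
\end{equation}
The chain rule gives Liouville's formula,
\begin{equation}\label{liouville}
\det\mb U(t)=\exp\big(\tr\mb B(t)-n\mu t\big),
\end{equation}
so $\mb U(t)$ is invertible. The finite-time Lyapunov exponents $\lambda_1(t)\geq\cdots\geq\lambda_n(t)$ are the logarithms of its singular values.

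In~\cite{Ipsen}, equation~\eqref{SDE-U} with $a=\sigma^2$ and $b=c=\sigma^2\tau$ serves as the linearisation of a random non-linear system. Here it is the definition of the model. Reading~\eqref{SDE-U} in the It\^o sense, as in~\cite{CDG}, amounts to replacing $\mu$ by $\mu+(a+b+nc)/2$, so that convention is covered as well.

\section{Lyapunov exponents and correlated Brownian motions}
\label{sec:exponents}

Theorem~\ref{thm} says that the exponents satisfy
\begin{equation}\label{SDE-body}
d\lambda_i=dw_i-\mu\,dt+\frac\kappa2\sum_{j\neq i}\coth(\lambda_i-\lambda_j)\,dt,
\qquad dw_i\,dw_j=(\kappa\,\delta_{ij}+b)\,dt.
\end{equation}
Each $w_i$ is $(a+b+c)^{1/2}$ times a standard Brownian motion, so each of the $n$ equations is exactly the one given in~\cite{Ipsen}. The only difference is the covariance $b$ between distinct noises.

The determinant shows that this covariance cannot be dropped. When the $n$ equations are added, the repulsion cancels, and~\eqref{liouville} gives $\sum_iw_i(t)=\tr\mb B(t)$. By~\eqref{covar}, this sum has variance $n(\kappa+nb)t$. Independent noises would give $n(\kappa+b)t$. The two agree only if $n=1$ or $b=0$, so the version with independent noises is false in all other cases. For example, when $\kappa+nb=0$ the sum of the exponents is not random at all.

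\section{Long times and the May--Wigner transition}
\label{sec:stability}

The correlation affects the fluctuations of the exponents but not their growth rates. Let $\kappa>0$ and put $\mu_i=\kappa\nu_i/2-\mu$. We claim that, almost surely,
\begin{equation}\label{asymp}
z_i(t)=\lambda_i(t)-\mu_it-w_i(t)\quad\text{has a finite limit as }t\to\infty.
\end{equation}
To see this, let $y_i(t)=\mu_it+w_i(t)$ and $g(r)=\coth r-1$. By~\eqref{nu} and~\eqref{SDE-body},
\[
\frac{d\mb z}{dt}=\frac\kappa2\sum_{i<j}g(\lambda_i-\lambda_j)(\mb e_i-\mb e_j),\qquad t>0.
\]
Since $(y_i-y_j)/t\to\kappa(j-i)$, there is a random time after which $y_1>\cdots>y_n$ and $\gamma=\sum_{i<j}g(y_i-y_j)$ is integrable. The function $g$ is positive and decreasing on $(0,\infty)$, so after that time
\[
g(\lambda_i-\lambda_j)(z_i-z_j)\leq g(y_i-y_j)(z_i-z_j)\leq2g(y_i-y_j)\norm{\mb z},\qquad i<j.
\]
Hence $\frac{d}{dt}(1+\norm{\mb z}^2)^{1/2}\leq\kappa\gamma$, and $\mb z$ is bounded. The gaps $\lambda_i-\lambda_j$ therefore grow linearly, which makes $d\mb z/dt$ integrable at infinity. This proves~\eqref{asymp}.

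In particular $\lambda_i(t)/t\to\mu_i$, the Lyapunov spectrum known (up to a common shift) from~\cite{LeJan,Baxendale,Newman}. The evolution matrix decays exponentially if $\mu>\kappa(n-1)/2$, and its norm grows exponentially if $\mu<\kappa(n-1)/2$. This is the threshold found in~\cite{Ipsen}. The fluctuations $(\lambda_i(t)-\mu_it)/\sqrt t$ converge jointly in law to centred Gaussians with covariance $\kappa\delta_{ij}+b$.

\section{Conclusions and open problems}
\label{sec:conclusion}

The perturbative derivation in~\cite{Ipsen} has five stages: conversion of the matrix equation to It\^o form, expansion of $\mb U\mb U^T$, the second-order formula for eigenvalues, recombination of the sums, and a change to logarithmic variables. Terms depending on $n$ and on $a,b,c$ separately appear along the way and cancel at the end. In Appendix~\ref{appendix}, It\^o's formula is applied directly to the exponents, and the identity~\eqref{pythagoras} supplies the only non-zero second derivative. Nothing has to cancel, and it is plain why the repulsion depends only on $a+c$. The proof does not use Hadamard's formulae, equations for the singular vectors, the Jacobian of the singular value decomposition, or the radial part of a Casimir operator.

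Colliding initial conditions have been treated, for general classes of particle systems, by multivalued stochastic equations~\cite{CL} and by an induction over symmetric polynomials of the gaps~\cite{GM}. We need neither, nor the existence of a density for $\mb U(t)$. The reason is that~\eqref{SDE-U} is linear, so all initial conditions are coupled by multiplication from the right.

Our argument uses both isotropy and whiteness in time. It would be interesting to know how much of it survives when either assumption is weakened.

\appendix

\section{Geometric Dyson Brownian motion with correlated noise}
\label{appendix}

Let $n\geq1$ and $\mu\in\R$, let $a,b,c$ be any admissible parameters, and recall that $\kappa=a+c$. Let $\bl(t)$ be the vector of finite-time Lyapunov exponents of the solution of~\eqref{SDE-U}.

\begin{theorem}\label{thm}
There is a centred Brownian motion $\mb w$ in $\R^n$, adapted to the filtration of $\mb B$, with
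\begin{equation}\label{covar-w}
\E[w_i(t)w_j(s)]=(\kappa\,\delta_{ij}+b)\min\{t,s\},
\end{equation}
such that almost surely, for all $t\geq0$ and $i=1,\ldots,n$,
\begin{equation}\label{main}
\lambda_i(t)=w_i(t)-\mu t+\frac\kappa2\sum_{j\neq i}\int_0^t\coth\big(\lambda_i(u)-\lambda_j(u)\big)\,du.
\end{equation}
If $\kappa>0$, then almost surely $\lambda_1(t)>\cdots>\lambda_n(t)$ for all $t>0$, and the integrals converge absolutely. If $\kappa=0$, then the exponents coincide and the last term is to be omitted.
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa>0$. On the region $t>0$, $\lambda_1>\cdots>\lambda_n$, the law $\rho(\,\cdot\,;t)$ of $\bl(t)$ solves the Fokker--Planck--Kolmogorov equation
\begin{equation}\label{FPK}
\frac{\p\rho}{\p t}=\sum_{i=1}^n\frac{\p}{\p\lambda_i}\Big(\mu\rho-\frac\kappa2\sum_{j\neq i}\coth(\lambda_i-\lambda_j)\,\rho\Big)
+\frac12\sum_{i,j=1}^n(\kappa\,\delta_{ij}+b)\frac{\p^2\rho}{\p\lambda_i\p\lambda_j}
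\end{equation}
in the sense of distributions. If also $\kappa+nb>0$, then $\rho$ is a smooth density on this region.
\end{corollary}

\begin{remark}
For $b=0$ the noises are independent, and these are Theorem~A.1 and Corollary~A.2 of~\cite{Ipsen}. Several ideas in the proof are borrowed. Treating one pair of indices at a time is an elementary form of the root-by-root computation of radial parts on symmetric spaces~\cite[Chapter~II]{Helgason}; Riemannian versions for related processes are given in~\cite{HIM,MY}. Step~2 is McKean's argument~\cite{McKean}, which is standard for eigenvalue processes (see e.g.~\cite{GM}), applied to a determinant that also appears in~\cite{IS}. Approximating a colliding initial condition by non-colliding ones, as in Step~3, is familiar from ordinary Dyson Brownian motion~\cite[Section~4.3]{AGZ}, and so is the use of the sign of the repulsion to bound its integral~\cite{CL}.
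\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $i\neq j$, both $B_{ij}+B_{ji}$ and $B_{ii}-B_{jj}$ have variance $2\kappa t$. If $\kappa=0$, it follows that $\mb B+\mb B^T=2B_{11}\mb I$. The chain rule then gives $\mb U^T\mb U=e^{2(B_{11}-\mu t)}\mb I$, and we take $w_i=B_{11}$. From now on, $\kappa>0$.

For an invertible matrix $\mb X$, let $\bell(\mb X)$ list the logarithms of its singular values in decreasing order. Call $\mb X$ \emph{simple} if they are distinct. The map $\bell$ is continuous, and by the implicit function theorem it is smooth on the open set of simple matrices. Fix an invertible matrix $\mb G$ and a time $s\geq0$, and put
\[
\mb X(t)=\mb U(t)\mb G,\qquad \mb x(t)=\bell(\mb X(t)),\qquad T=\inf\{t\geq s:\mb X(t)\text{ is not simple}\}.
\]
Thus $\mb X(t)$ solves the equation in~\eqref{SDE-U} with initial value $\mb G$.

\medskip\noindent\emph{Step 1: the equation holds on $[s,T)$.}
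For a simple matrix $\mb X$, let $\p_{\mb A}\bell$ and $\p_{\mb A}^2\bell$ be the first two derivatives of $\epsilon\mapsto\bell(e^{\epsilon\mb A}\mb X)$ at $\epsilon=0$. They are respectively linear and quadratic in $\mb A$. On $[s,T)$, It\^o's formula reads
\begin{equation}\label{ito}
d\mb x=\p_{d\mb B}\bell-\mu\mb 1\,dt+\tfrac12\,\E_{\mb Z}[\p_{\mb Z}^2\bell]\,dt,
\end{equation}
where the derivatives are taken at $\mb X(t)$ and the average is over an independent copy $\mb Z$ of $\mb B(1)$. Indeed, write $\mb B=\sum_k\beta_k\mb A_k$ with constant matrices $\mb A_k$ and independent standard Brownian motions $\beta_k$. Then $d\mb x=\sum_k\p_{\mb A_k}\bell\circ d\beta_k-\mu\mb 1\,dt$, and the It\^o correction is $\frac12\sum_k\p_{\mb A_k}^2\bell\,dt$, which is the last term of~\eqref{ito}.

We first compute the derivatives at $\mb X=e^{\diag\mb x}$, where $x_1>\cdots>x_n$. For small $\epsilon$ the ordering is preserved, and there are three kinds of direction.
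\begin{itemize}
\item If $\mb A$ is diagonal, then $\ell_i(e^{\epsilon\mb A}\mb X)=x_i+\epsilon A_{ii}$.
\item If $\mb A$ is antisymmetric, then $e^{\epsilon\mb A}$ is orthogonal and $\bell(e^{\epsilon\mb A}\mb X)=\mb x$.
\item If $\mb A=\mb H_{ij}=\mb e_i\mb e_j^T+\mb e_j\mb e_i^T$ with $i<j$, then only the block with indices $i,j$ changes. It becomes
\[
\begin{bmatrix}e^{x_i}\cosh\epsilon&e^{x_j}\sinh\epsilon\\ e^{x_i}\sinh\epsilon&e^{x_j}\cosh\epsilon\end{bmatrix}.
\]
Its determinant and the sum of the squares of its entries give
\[
e^{\ell_i+\ell_j}=e^{x_i+x_j}\qquad\text{and}\qquad e^{2\ell_i}+e^{2\ell_j}=(e^{2x_i}+e^{2x_j})\cosh2\epsilon.
\]
Dividing, we get $\cosh(\ell_i-\ell_j)=\cosh2\epsilon\,\cosh(x_i-x_j)$. Since $\ell_i+\ell_j$ is constant,
\[
\bell(e^{\epsilon\mb H_{ij}}\mb X)=\mb x+\epsilon^2\coth(x_i-x_j)(\mb e_i-\mb e_j)+O(\epsilon^4).
\]
\end{itemize}
Now $\mb Z$ is the sum of its diagonal part, its antisymmetric part, and the terms $\frac12(Z_{ij}+Z_{ji})\mb H_{ij}$ with $i<j$. By~\eqref{covar}, these summands are uncorrelated, and $\frac12(Z_{ij}+Z_{ji})$ has variance $\kappa/2$. The cross terms of the quadratic form therefore average to zero, and we obtain
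\begin{equation}\label{derivatives}
\p_{\mb A}\ell_i=A_{ii},\qquad \tfrac12\,\E_{\mb Z}[\p_{\mb Z}^2\bell]=\frac\kappa2\sum_{i<j}\coth(x_i-x_j)(\mb e_i-\mb e_j).
\end{equation}

A general simple matrix is $\mb X=\mb Qe^{\diag\mb x}\mb R$ with $\mb Q,\mb R$ orthogonal, and $\bell(e^{\epsilon\mb A}\mb X)=\bell(e^{\epsilon\mb Q^T\mb A\mb Q}e^{\diag\mb x})$. By isotropy, the second formula in~\eqref{derivatives} is unchanged. The first becomes $\p_{\mb A}\ell_i=\tr(\mb P_i\mb A)$, where $\mb P_i(\mb X)=\mb Q\mb e_i\mb e_i^T\mb Q^T$ is the $i$th eigenprojection of $\mb X\mb X^T$. Set $\mb P_i(\mb X)=\mb e_i\mb e_i^T$ when $\mb X$ is not simple, and define, for all $t\geq0$,
\[
w_i(t)=\int_0^t\tr\big(\mb P_i(\mb X(u))\,d\mb B(u)\big).
\]
By~\eqref{covar}, $dw_i\,dw_j=(\kappa\tr(\mb P_i\mb P_j)+b\tr\mb P_i\tr\mb P_j)\,dt=(\kappa\delta_{ij}+b)\,dt$. By L\'evy's characterisation, $\mb w$ is a Brownian motion with covariance~\eqref{covar-w}. Equation~\eqref{ito} now says that, on $[s,T)$,
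\begin{equation}\label{local}
d\mb x=d\mb w-\mu\mb 1\,dt+\frac\kappa2\sum_{i<j}\coth(x_i-x_j)(\mb e_i-\mb e_j)\,dt.
\end{equation}

\medskip\noindent\emph{Step 2: almost surely, if $\mb X(s)$ is simple then $T=\infty$.}
The sum in~\eqref{local} is $\nabla\log h(\mb x)$, where, by Vandermonde's formula,
\[
h(\mb x)=\prod_{i<j}2\sinh(x_i-x_j)=\det\big[e^{\nu_jx_i}\big]_{i,j=1}^n.
\]
Each term of the determinant is an eigenfunction of the Laplacian with eigenvalue $\norm{\bn}^2$. Hence $\Delta\log h+\norm{\nabla\log h}^2=\Delta h/h=\norm{\bn}^2$. Since $h$ is constant in the direction $\mb 1$, the terms with $\mu$ and $b$ drop out of It\^o's formula, which leaves
\[
d\log h(\mb x)=\nabla\log h(\mb x)\cdot d\mb w+\frac\kappa2\norm{\bn}^2dt\qquad\text{on }[s,T).
\]
If $s<T<\infty$, then $h(\mb x(T))=0$, so the local martingale on the right tends to $-\infty$ as $t\uparrow T$. This has probability zero: a continuous local martingale is a time-changed Brownian motion, so it either has a finite limit or oscillates between $\pm\infty$.

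\medskip\noindent\emph{Step 3: the start at the identity.}
Apply Steps~1 and~2 with $s=0$ to the simple matrices $\mb G=e^{\diag\bn/m}$, $m=1,2,\ldots$. The resulting processes $\mb x^m,\mb w^m$ satisfy~\eqref{local} on $[0,\infty)$, and $\mb x^m(t)\to\bl(t)$ for every $t$ by continuity of $\bell$. Take the dot product of~\eqref{local} with $\bn$. Since $\bn\cdot\mb 1=0$ and $\nu_i-\nu_j\geq2$ for $i<j$,
\[
\kappa\int_0^t\sum_{i<j}\coth(x_i^m-x_j^m)\,du\leq\bn\cdot\big(\mb x^m(t)-\mb x^m(0)\big)+\abs{\bn\cdot\mb w^m(t)}.
\]
The first term on the right converges as $m\to\infty$. The second has a finite mean which does not depend on $m$, so its lower limit is almost surely finite by Fatou's lemma. Fatou's lemma on the left, with $\coth0=+\infty$, now gives, almost surely,
\begin{equation}\label{integrable}
\int_0^t\sum_{i<j}\coth\big(\lambda_i(u)-\lambda_j(u)\big)\,du<\infty\qquad\text{for }t=1,2,\ldots.
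\end{equation}
The set of times at which $\mb U$ is simple thus has full measure. Being open, it contains arbitrarily small rationals. Apply Steps~1 and~2 with $\mb G=\mb I$ at every rational $s$, noting that $\mb w$ does not depend on $s$. We conclude that, almost surely, $\mb U(t)$ is simple for all $t>0$ and $\bl$ satisfies~\eqref{local} on every interval $[s,t]$ with $s>0$. Finally, let $s\downarrow0$. By~\eqref{integrable} and $\bl(0)=\mb 0$, this gives~\eqref{main}.
\end{proof}

To prove Corollary~\ref{cor}, let $\phi$ be smooth with compact support in $\{\lambda_1>\cdots>\lambda_n\}$. It\^o's formula and~\eqref{main} give
\[
\frac{d}{dt}\E[\phi(\bl(t))]=\E\bigg[\sum_i\Big(-\mu+\frac\kappa2\sum_{j\neq i}\coth(\lambda_i-\lambda_j)\Big)\frac{\p\phi}{\p\lambda_i}
+\frac12\sum_{i,j}(\kappa\,\delta_{ij}+b)\frac{\p^2\phi}{\p\lambda_i\p\lambda_j}\bigg],
\]
since all integrands are bounded and continuous. This is the weak form of~\eqref{FPK}. The matrix $[\kappa\delta_{ij}+b]$ is positive definite when $\kappa>0$ and $\kappa+nb>0$. The last assertion then follows from parabolic regularity: every distributional solution of $\p_t\rho=L\rho$ is smooth if $L$ is a second-order operator with smooth coefficients and positive definite principal part~\cite{Hormander}.

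\end{document}
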